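\documentclass{article}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}

\title{Node Combination and Feedback Centralities\\ on Undirected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The axiom system of Wąs and Skibski for feedback centralities is built around Node Combination, which merges two nodes after rescaling their outgoing edges and leaves all other centralities unchanged.
This operation turns undirected graphs into directed ones.
We ask which measures admit any rule of this kind within undirected weighted graphs with loops.
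We assume only that the scaling factors and the new centrality are continuous functions of the two old centralities, and that the new centrality is symmetric and strictly increasing in them.
We prove that a measure defined on all such graphs has a rule and satisfies Locality, Continuity and a strict form of Baseline if and only if it solves a feedback equation $x_v=b(v)+r(x_v)\sum_u c(u,v)g(x_u)$, where $r$ and $g$ obey explicit monotonicity and growth conditions.
The rule is then unique and determines the measure up to a decay factor.
If we bound the principal eigenvalue and add Linearity, only Katz centrality remains, and its values must combine as $\sqrt{x^2+y^2}$.
On connected graphs, Continuity, Linearity, Cycle and a rule that scales node weights like edges characterize a one-parameter family that contains Seeley index and ends at Eigenvector centrality.
PageRank has no rule.
\end{abstract}

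\section{Introduction}

Many centrality measures rest on the idea that a node is important when its neighbors are.
The best known of these \emph{feedback centralities} are Seeley index~\citep{Seeley}, Katz centrality~\citep{Katz}, Eigenvector centrality~\citep{Bonacich} and PageRank~\citep{Page}.
Nonlinear variants have also been proposed~\citep{TH,Gao}.

Axioms help to explain how such measures differ~\citep{BV,BJT}.
Characterizations are known for Eigenvector centrality~\citep{Kitti}, for Eigenvector and Katz centralities together~\citep{DZ,WS18}, and for PageRank~\citep{WS23}.
The closest of these to our topic is that of \citet{DZ}, whose consistency axiom compares a parameterized network with a reduced one.
Whole classes have been treated as well: \citet{SS} axiomatized distance-based centralities, and \citet{Sadler} studied rankings that are recursively monotone.

Our starting point is the system of \citet{WS21}, which covers all four classic measures on directed graphs.
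Its new axiom is Node Combination.
Take two nodes with centralities $x$ and $y$, multiply their outgoing edges by $x/(x+y)$ and $y/(x+y)$, and merge them.
Under a condition on out-degrees, the axiom gives the new node centrality $x+y$ and keeps all other centralities.

The results above on individual measures fix an operation in advance and look for the measures that respect it.
For Node Combination on undirected graphs, it is not clear what the operation should be.
An undirected edge cannot be rescaled in one direction only, so any change in what a node gives also changes what it receives.
This suggests a question that, to our knowledge, has not been asked: \emph{on undirected graphs, which measures allow nodes to be combined at all, and by which rules?}

\begin{table}[t]
\centering
\begin{tabular}{c|c|c||c}
Undirected graphs & Combining rule & Other axioms & Centrality\\
\hline
connected & Pythagorean & CO, CY & Eigenvector\\
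with $\lambda<1/a$ & Pythagorean & CO, LOC, SB & Katz\\
connected & plain & CO, CY & Seeley index\\
all & plain & CO, LOC, SB & Degree
\end{tabular}
\caption{Characterizations by Node Combination with a given rule, Continuity (CO), Cycle (CY), Locality (LOC) and Strict Baseline (SB). Centralities combine as $x+y$ under the plain rule and as $\sqrt{x^2+y^2}$ under the Pythagorean rule.}
\label{table}
\end{table}

In this paper, we treat both the measure and the rule as unknown.
A rule rescales the edges and weights of two nodes by factors that depend continuously on their centralities.
For measures defined on all undirected weighted graphs, we show that having a rule, together with Locality, Continuity and Strict Baseline, characterizes an explicit class of nonlinear feedback centralities (Theorem~\ref{thm:class}).
None of these axioms relates the centrality of a node to those of its neighbors.
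With Linearity and a bound on the principal eigenvalue, the same axioms single out Katz centrality (Theorem~\ref{thm:katz}).
On connected graphs we obtain a similar classification for rules that scale node weights like edges (Theorem~\ref{thm:conn}).

These results give an undirected counterpart of the four characterizations of \citet{WS21}, shown in Table~\ref{table}.
Degree centrality takes the place of PageRank, which has no rule (Proposition~\ref{prop:neg}).

\section{Preliminaries}

All graphs below are undirected and weighted, and they may have loops.

\subsection{Graphs}

A \emph{graph} is a triple $G=(V,b,c)$, where $V$ is a finite non-empty set of nodes, $b\in\R_{>0}^V$ is a vector of node weights, and $c$ is a symmetric non-negative $V\times V$ matrix of edge weights.
Nodes $u,v$ are adjacent if $c(u,v)>0$, and $c(v,v)$ is the weight of the loop at $v$.
The \emph{degree} of $v$ is $\deg_v=\sum_u c(u,v)$, and $v$ is \emph{isolated} if $\deg_v=0$.
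We write $\lambda$ for the largest eigenvalue of $c$, and $G+G'$ for the disjoint union of two graphs.

Let $\cU$ be the class of all graphs.
For $a\ge0$, let $\cU^a$ be the class of graphs with $a\lambda<1$, so that $\cU^0=\cU$.
Let $\cC$ be the class of connected graphs other than a single isolated node.

\subsection{Feedback centralities}

A \emph{centrality measure} $F$ on a class of graphs assigns to each of its graphs a vector $F(G)\in\R_{>0}^V$, in a way that does not depend on the names of nodes.
By a solution of any equation below we mean a positive solution.

\medskip\noindent\textbf{Degree, Katz centrality and PageRank:}
For a decay factor $\delta>0$, these are the solutions of, respectively,
\[
x_v=b(v)+\delta\deg_v,\qquad
x_v=b(v)+\delta\sum_u c(u,v)x_u,\qquad
x_v=b(v)+\delta\!\!\sum_{u:\,c(u,v)>0}\!\frac{c(u,v)}{\deg_u}x_u .
\]
Katz centrality requires $\delta\lambda<1$, and PageRank requires $\delta<1$.

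\medskip\noindent\textbf{Nonlinear feedback centralities:}
A \emph{pair} $(r,g)$ consists of two continuous functions $\R_{>0}\to\R_{>0}$.
Its \emph{feedback equation} is
\begin{equation}\label{eq:fe}
x_v=b(v)+r(x_v)\sum_u c(u,v)\,g(x_u)\qquad\text{for every }v\in V.
\end{equation}
Here $g$ describes how much a node offers to its neighbors, and $r$ how strongly it responds to them.
With every pair we associate the functions
\[
h=rg,\qquad k=g/r,\qquad \varphi(x)=x\,k(x),\qquad \psi(x)=h(x)/x .
\]
The pair is \emph{admissible} if $\varphi$ is strictly increasing and unbounded, and $\psi$ is non-increasing with $\psi(x)\to0$ as $x\to\infty$.
In this case Equation~\eqref{eq:fe} has exactly one solution on every graph (Lemma~\ref{lem:suff}), which we denote by $\Phi^{r,g}(G)$.
For example, with $r=1$ we may take $g(x)=\log(1+x)$, or $g(x)=\delta x^{p-1}$ for $0<p<2$.
Degree centrality is the case $p=1$.

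\medskip\noindent\textbf{Power eigenvector centralities:}
For $G\in\cC$ and $p\ne0$, consider the following system, in which $\mu>0$ is also unknown:
\begin{equation}\label{eq:pe}
\mu x_v=\sum_u c(u,v)\,x_u^{p-1}\quad\text{for every }v\in V,
\qquad\qquad \sum_v x_v^p=\sum_v b(v)\,x_v^{p-1}.
\end{equation}
The first part is a standard nonlinear eigenvector equation~\citep{LN}, and the second fixes the scale.
For $0<p\le2$ the solution $x$ is unique (Lemma~\ref{lem:ep}), and we denote it by $E^p(G)$.

The vector $E^1(G)$ divides the total node weight in proportion to degrees.
The vector $E^2(G)$ is the orthogonal projection of $b$ onto the principal eigenvector, which is the limit of the averages of $(c/\lambda)^tb$.
Thus $E^1$ is \emph{Seeley index} and $E^2$ is \emph{Eigenvector centrality}, both normalized as in \citet{WS21}.

\section{Axioms}

We first describe the operations that we allow.

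\begin{definition}
A \emph{combining rule} is a triple $R=(\alpha,\kappa,\oplus)$ of continuous functions $\R_{>0}^2\to\R_{>0}$ such that $\oplus$ is commutative and strictly increasing in each argument.
The rule is \emph{balanced} if $\kappa=\alpha$.
\end{definition}

Let $x=F(G)$ and $u\ne w$.
To \emph{combine} $u$ into $w$, we multiply the edges of $u$ by $\alpha(x_u,x_w)$ and its weight by $\kappa(x_u,x_w)$, do the same for $w$ with the arguments exchanged, and merge the two nodes.
Formally, for a function $f$ let $T_f$ be the $(V\setminus\{u\})\times V$ matrix with $T_f(w,u)=f(x_u,x_w)$, $T_f(w,w)=f(x_w,x_u)$, $T_f(v,v)=1$ for $v\ne u,w$, and zeros elsewhere.
Then
\[
C^{F,R}_{u\to w}(G)=\bigl(V\setminus\{u\},\;T_\kappa b,\;T_\alpha cT_\alpha^{\top}\bigr).
\]
In particular, each edge is scaled once for each of its ends in $\{u,w\}$, and an edge between $u$ and $w$ contributes twice to the new loop.
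We do not assume that $\oplus$ is associative, or that repeated combining is independent of the order.

For $p\neq0$, the \emph{power rule} $R_p$ is the balanced rule
\[
x\oplus y=(x^p+y^p)^{1/p},\qquad \alpha(x,y)=\Bigl(\frac{x}{x\oplus y}\Bigr)^{p-1}.
\]
The \emph{plain} rule $R_1$ merges nodes without scaling.
The \emph{Pythagorean} rule $R_2$ scales by $x/\sqrt{x^2+y^2}$.
It is an instance of the familiar Galerkin compression of a symmetric matrix to a subspace that contains the solution.

Two axioms appear in all our characterizations.

\begin{quote}\itshape
\textbf{Node Combination (NC):} There is a combining rule $R$ such that, for every graph $G$ in the domain of $F$ and all distinct nodes $u,w$, the graph $G'=C^{F,R}_{u\to w}(G)$ is in the domain,
\[
F_w(G')=F_u(G)\oplus F_w(G),\quad\text{and}\quad F_v(G')=F_v(G)\ \text{ for }v\ne u,w.
\]
\end{quote}

\begin{quote}\itshape
\textbf{Continuity (CO):} For every fixed $V$, the vector $F(V,b,c)$ is a continuous function of $(b,c)$ on the domain of $F$.
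\end{quote}

We write NC($R$) when the rule is specified.
Unlike the directed axiom, NC has no condition on degrees.
Continuity includes the case in which an edge weight tends to zero, provided the limit graph is in the domain.

The next two axioms concern sums of graphs and sums of node weights.

\begin{quote}\itshape
\textbf{Locality (LOC):} $F_v(G+G')=F_v(G)$ for every node $v$ of $G$.
\end{quote}

\begin{quote}\itshape
\textbf{Linearity (LIN):} $F(V,b+b',c)=F(V,b,c)+F(V,b',c)$.
\end{quote}

The last two axioms tie centralities to node weights.

\begin{quote}\itshape
\textbf{Strict Baseline (SB):} $F_v(G)=b(v)$ if $v$ is isolated, and $F_v(G)>b(v)$ otherwise.
\end{quote}

\begin{quote}\itshape
\textbf{Cycle (CY):} If $G$ is a cycle with at least three nodes and equal edge weights, then the centrality of every node is the average node weight.
\end{quote}

Locality and Cycle are undirected versions of axioms used by \citet{WS21}.
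Strict Baseline adds to their Baseline the requirement that having an edge is worth something.

\section{Main results}

In this section we state our results and outline the arguments.
Complete proofs are in Appendix~\ref{app}.
We begin with measures defined on all graphs.

\begin{theorem}\label{thm:class}
A centrality measure on $\cU$ satisfies NC, CO, LOC and SB if and only if it equals $\Phi^{r,g}$ for an admissible pair $(r,g)$.
Its only combining rule is given by
\begin{equation}\label{eq:rule}
\varphi(x\oplus y)=\varphi(x)+\varphi(y),\qquad
\alpha(x,y)=\frac{g(x)}{g(x\oplus y)},\qquad
\kappa(x,y)=\frac{k(x)}{k(x\oplus y)} .
\end{equation}
Two such measures have the same rule if and only if their products $r(x)g(y)$ differ by a constant factor.
\end{theorem}

The rule is balanced exactly when $r$ is constant.
The quantity that adds up is then $x\,g(x)$, the centrality of a node times what it offers to its neighbors.
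For Katz centrality this is proportional to $x^2$.

\begin{theorem}\label{thm:katz}
Let $a>0$.
A centrality measure on $\cU^a$ satisfies NC, CO, LOC, SB and LIN if and only if it is Katz centrality with a decay factor $\delta\in(0,a]$.
Its only combining rule is the Pythagorean rule.
\end{theorem}

Both proofs rest on a dimension count.
A graph with one node is a point in the plane, given by its loop weight and its node weight.
Combining two such graphs adds the level sets of $F$, after a change of coordinates.
If a connected piece of a level set were not straight, its sum with itself would have interior points.
Uncountably many level sets would then have interior points, which is impossible.
This leads to the feedback equation for one node (Lemma~\ref{lem:one}).

Next, we collapse a single edge and several isolated nodes into one node.
The ratio of the factors applied to the two ends of the edge must solve a fixed quadratic equation, however many isolated nodes we use.
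This forces the form~\eqref{eq:rule} of the rule (Lemma~\ref{lem:rule}).
Under such a rule the errors in Equation~\eqref{eq:fe}, suitably weighted, add up when nodes are combined.
A second dimension count, on graphs with two nodes, shows that they vanish (Lemma~\ref{lem:eq}).
Finally, the equation can have no solution other than $F(G)$ (Lemma~\ref{lem:unique}), and this yields admissibility.

We now turn to connected graphs.

\begin{theorem}\label{thm:conn}
A centrality measure on $\cC$ satisfies CO, LIN, CY and NC with a balanced rule if and only if it equals $E^p$ for some $p\in(0,2]$.
The only balanced rule of $E^p$ is $R_p$.
\end{theorem}

A star shows what $p$ means.
Under $E^p$, the center of a star with $n$ equal edges is $n^{1/p}$ times as central as a leaf.
This factor is $n$ for Seeley index and $\sqrt n$ for Eigenvector centrality, and the axioms of Theorem~\ref{thm:conn} allow nothing smaller than $\sqrt n$.

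In the proof, we wrap long cycles around short ones to show that the rule is a power rule (Lemma~\ref{lem:power}).
We then adapt the Euler cycle construction of \citet{WS21} to show that every solution of~\eqref{eq:pe} equals $F(G)$ (Lemma~\ref{lem:euler}).
For $p\notin(0,2]$ some graph has two solutions, so no measure exists.

Fixing the rule gives the characterizations in Table~\ref{table}.
They do not need Linearity.

\begin{theorem}\label{thm:table}
Let $F$ be a centrality measure and let $a>0$.
\begin{itemize}
\item[a.] On $\cC$, it satisfies NC($R_2$), CO and CY if and only if it is Eigenvector centrality.
\item[b.] On $\cU^a$, it satisfies NC($R_2$), CO, LOC and SB if and only if it is Katz centrality with $\delta\in(0,a]$.
\item[c.] On $\cC$, it satisfies NC($R_1$), CO and CY if and only if it is Seeley index.
\item[d.] On $\cU$, it satisfies NC($R_1$), CO, LOC and SB if and only if it is Degree centrality with $\delta>0$.
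\end{itemize}
\end{theorem}

Two parts of the directed theory do not carry over: PageRank, and the original rule applied to whole edges.

\begin{proposition}\label{prop:neg}
Let $a\ge0$.
\begin{itemize}
\item[a.] PageRank with $\delta\in(0,1)$ violates NC, both on $\cU^a$ and on $\cC$.
\item[b.] No measure on $\cU^a$ satisfies CO, LOC, SB and NC with the rule $\alpha(x,y)=x/(x+y)$, $\kappa=1$, $x\oplus y=x+y$.
\end{itemize}
\end{proposition}

\section{Conclusions}

We determined all centrality measures on undirected weighted graphs that satisfy Continuity, Locality and Strict Baseline and allow nodes to be combined.
They all solve a feedback equation, and the way their nodes combine identifies them up to a decay factor.
Among the classic measures, Degree centrality and Seeley index combine by addition, Katz and Eigenvector centralities combine by the Pythagorean rule, and PageRank does not combine.

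Several questions remain.
Theorem~\ref{thm:conn} covers only balanced rules, and we have not classified the others on connected graphs.
Our proofs use Continuity throughout, and we do not determine what the remaining axioms allow without it.
One could also let the scaling factors depend on the degrees of the two nodes.

\appendix
\section{Proofs}\label{app}

Section~\ref{app:tools} collects our tools.
Theorems~\ref{thm:class} and~\ref{thm:katz} are proved in Section~\ref{app:class}, Theorem~\ref{thm:conn} in Section~\ref{app:conn}, and the remaining results in Section~\ref{app:rest}.

\subsection{Tools}\label{app:tools}

A \emph{continuum} is a non-empty compact connected set.
We use three known facts.
\begin{itemize}
\item[(T1)] \emph{Invariance of domain.} A continuous injection from an open subset of $\R^n$ into $\R^n$ has an open image.
\item[(T2)] If a continuum $K\subset\R^2$ is not contained in a line, then $K+K$ has non-empty interior \citep[Theorem~3]{BJJ}.
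\item[(T3)] Let $Q\subset\R^n$ be a product of compact intervals and let $f:[0,\varepsilon]\times Q\to\R^n$ be continuous.
Suppose that $f_i(t,y)<0$ whenever $y_i$ is minimal and $f_i(t,y)>0$ whenever $y_i$ is maximal.
Then $f^{-1}(0)$ contains a continuum that meets both $\{0\}\times Q$ and $\{\varepsilon\}\times Q$.
\end{itemize}
Fact (T3) is a form of the theorem of \citet{Browder}, which gives such a continuum inside $\{(t,y):H(t,y)=y\}$ for every continuous $H:[0,\varepsilon]\times Q\to Q$.
It suffices to let $H(t,y)$ be the point of $Q$ nearest to $y-f(t,y)$.

Given a pair $(r,g)$, a graph $G$ and a positive vector $x$, define the \emph{impacts} and the \emph{residuals} by
\[
X(u,v)=g(x_u)\,c(u,v)\,g(x_v),\qquad
\rho_v=\varphi(x_v)-k(x_v)\,b(v)-\sum_uX(u,v).
\]
Impacts are a symmetric version of the notion used by \citet{WS21}.
Dividing $\rho_v$ by $k(x_v)$ shows that $x$ solves Equation~\eqref{eq:fe} if and only if $\rho=0$.

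\begin{lemma}\label{lem:add}
Suppose that a rule and a pair satisfy~\eqref{eq:rule}.
Combine $u$ into $w$, using a positive vector $x$ as the centralities, and give the new node the value $x_u\oplus x_w$.
Let $P=T_1$ be the matrix of plain merging.
Then $X$ is replaced by $PXP^\top$, and each of the vectors $(\varphi(x_v))_v$, $(k(x_v)b(v))_v$ and $\rho$ is multiplied by $P$.
\end{lemma}
\begin{proof}
Let $x'$ be the new vector.
By~\eqref{eq:rule} we have $\varphi(x')=P\varphi(x)$ and
\[
\operatorname{diag}(g(x'))\,T_\alpha=P\operatorname{diag}(g(x)),\qquad
\operatorname{diag}(k(x'))\,T_\kappa=P\operatorname{diag}(k(x)).
\]
This gives all claims but the last.
The last follows because $P^\top\mathbf 1=\mathbf 1$, so the vector $X\mathbf 1$ of row sums is replaced by $PX\mathbf 1$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:class} and~\ref{thm:katz}}\label{app:class}

We first check that admissible pairs satisfy the axioms.
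Lemmas~\ref{lem:one}--\ref{lem:unique} then derive the feedback equation from the axioms.

\begin{lemma}\label{lem:suff}
If $(r,g)$ is admissible, then Equation~\eqref{eq:fe} has exactly one solution on every graph.
The measure $\Phi^{r,g}$ satisfies CO, LOC, SB and NC with the rule~\eqref{eq:rule}.
\end{lemma}
\begin{proof}
Let $s(x)=x/r(x)$.
Since $s^2=\varphi/\psi$, the function $s$ is strictly increasing and unbounded.
Also $g=\psi s=\varphi/s$.
Using the first expression if $x\ge y$ and the second if $x\le y$, we get
\begin{equation}\label{eq:lip}
\frac{g(x)}{g(y)}\le\max\Bigl\{\frac{s(x)}{s(y)},\frac{s(y)}{s(x)}\Bigr\}.
\end{equation}
Equation~\eqref{eq:fe} says that $f_v(x)=0$ for all $v$, where
\[
f_v(x)=\bigl(1-b(v)/x_v\bigr)s(x_v)-\sum_uc(u,v)g(x_u).
\]

Uniqueness follows from the usual maximal-ratio argument of nonlinear Perron--Frobenius theory~\citep{LN}.
Let $x\ne y$ be solutions, and let $t>1$ be the largest of all ratios $s(x_v)/s(y_v)$ and $s(y_v)/s(x_v)$.
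We may assume that $s(x_v)=t\,s(y_v)$ for some $v$.
Then $x_v>y_v$, and by~\eqref{eq:lip},
\[
\Bigl(1-\frac{b(v)}{x_v}\Bigr)s(x_v)>t\Bigl(1-\frac{b(v)}{y_v}\Bigr)s(y_v)=t\sum_uc(u,v)g(y_u)\ge\sum_uc(u,v)g(x_u).
\]
This contradicts $f_v(x)=0$.

For existence, fix $0<m<\min_vb(v)$.
Clearly $f_v(x)<0$ if $x_v\le m$.
For any $z>m$, the function $g$ is bounded on $[m,z]$ and is at most $\psi(z)s(M)$ on $[z,M]$.
Hence $\max_{[m,M]}g=o(s(M))$ as $M\to\infty$.
So there is $M_0$ such that $f_v(x)>0$ whenever $M\ge M_0$, $x\in[m,M]^V$ and $x_v=M$.
Fact (T3), applied to a function that does not depend on $t$, gives a solution.

The same inequalities, applied to the smallest and the largest coordinate, place the solution in $[m,M_0]^V$.
The constants $m$ and $M_0$ can be chosen uniformly in a neighborhood of $(b,c)$.
A limit of solutions solves the limit equation, so uniqueness implies CO.
Axioms LOC and SB are immediate from~\eqref{eq:fe}.
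Finally, $\varphi$ is an increasing homeomorphism onto an interval $(\varphi_0,\infty)$ with $\varphi_0\ge0$, so~\eqref{eq:rule} defines a combining rule.
NC follows from Lemma~\ref{lem:add} and uniqueness.
\end{proof}

In Lemmas~\ref{lem:one}--\ref{lem:unique}, we fix $a\ge0$ and a measure $F$ on $\cU^a$ that satisfies CO, LOC, SB and NC with a rule $(\alpha,\kappa,\oplus)$.
We start with two observations.

First, combining two isolated nodes of weights $x$ and $y$ gives an isolated node, so by SB,
\begin{equation}\label{eq:iso}
x\oplus y=\kappa(x,y)\,x+\kappa(y,x)\,y.
\end{equation}
Call $F_v(G)-b(v)$ the \emph{gain} of $v$.
By~\eqref{eq:iso}, combining multiplies the vector of gains by $T_\kappa$.

Second, for all $x,y>0$ there is a graph $G_{x,y}\in\cU^a$ with two adjacent nodes and no loops in which the centralities are $x$ and $y$.
To see this, let $f(t,b)$ be the centrality vector for edge weight $t$ and node weights $b$, minus $(x,y)$.
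By SB and CO, for small $\varepsilon$ the function $f$ satisfies the assumptions of (T3) on $Q=[x/2,2x]\times[y/2,2y]$.
Hence it has a zero with $t=\varepsilon$.

\begin{lemma}\label{lem:one}
There is a continuous function $h:\R_{>0}\to\R_{>0}$ such that the centrality $x$ in any one-node graph with loop weight $c$ and node weight $b$ satisfies $x=b+c\,h(x)$.
Moreover,
\begin{equation}\label{eq:h}
\kappa(x,y)=\alpha(x,y)^2\,\frac{h(x\oplus y)}{h(x)}\qquad\text{for all }x,y>0.
\end{equation}
\end{lemma}
\begin{proof}
One-node graphs form the convex set $D=\{(c,b):c\ge0,\ ac<1,\ b>0\}$.
Let $f(c,b)$ be the centrality of the node.
We describe each level set of $f$ by loop weights and gains:
\[
L_x=\{(c,x-b):(c,b)\in D,\ f(c,b)=x\}.
\]
By SB, $L_x$ contains the origin, and all its other points have two positive coordinates.
Let $M_{x,y}=\operatorname{diag}(\alpha(x,y)^2,\kappa(x,y))$.
Combining the nodes of two disjoint one-node graphs, we get from LOC and NC that
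\begin{equation}\label{eq:sum}
M_{x,y}L_x+M_{y,x}L_y\subseteq L_{x\oplus y}.
\end{equation}

\emph{Step 1: every continuum in $L_x$ lies on a line.}
Suppose that some $L_x$ has non-empty interior.
By~\eqref{eq:sum}, so does $L_{x\oplus y}$ for every $y$.
As $y\mapsto x\oplus y$ is injective, the sets $f^{-1}(x\oplus y)$ are then uncountably many disjoint planar sets with non-empty interior, which is impossible.
So no $L_x$ has interior points.
If $K\subseteq L_x$ is a continuum, then $M_{x,x}(K+K)\subseteq L_{x\oplus x}$, and the claim follows from (T2).

\emph{Step 2: the function $h$.}
For small $\varepsilon$ we have $f(c,x/2)<x<f(c,2x)$ for all $c\in[0,\varepsilon]$.
By (T3), $L_x$ contains a continuum $K_x$ that includes the origin and another point.
By Step~1, $K_x$ is a non-degenerate segment.
Let $\ell_x$ be the line that contains it, and let $h(x)>0$ be the slope of $\ell_x$.

By~\eqref{eq:sum}, the set $M_{x,y}K_x\cup K_{x\oplus y}$ is a continuum in $L_{x\oplus y}$.
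Hence $M_{x,y}\ell_x=\ell_{x\oplus y}$, which is~\eqref{eq:h}.
Writing~\eqref{eq:h} for $(1,y)$ and for $(y,1)$ gives
\[
h(y)=h(1)\,\frac{\kappa(1,y)\,\alpha(y,1)^2}{\kappa(y,1)\,\alpha(1,y)^2},
\]
so $h$ is continuous.

\emph{Step 3: the equation holds on all of $D$.}
Let $Z$ be the set of points of $D$ at which $f=b+c\,h(f)$.
It is non-empty and closed in $D$, so it suffices to show that it is open in $D$.
Take $(c_0,b_0)\in Z$, and put $x_0=f(c_0,b_0)$ and $z=x_0\oplus1$.
Since $\oplus$ is continuous and strictly increasing, for $x$ near $x_0$ there is a unique $y(x)$ with $x\oplus y(x)=z$, and it depends continuously on $x$.
On a small compact convex neighborhood $N$ of $(c_0,b_0)$ in $D$, define
\[
J(c,b)=M_{x,y(x)}\,(c,x-b),\qquad\text{where }x=f(c,b).
\]
By~\eqref{eq:sum}, $J(N)$ is a continuum in $L_z$.
By Step~2, $J(c,b)\in\ell_z$ if and only if $(c,b)\in Z$.
The set $J(c_0,b_0)+M_{1,x_0}K_1$ is a non-degenerate segment of $\ell_z$ that contains $J(c_0,b_0)$, and it lies in $L_z$ by~\eqref{eq:sum}.
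Its union with $J(N)$ is a continuum in $L_z$, so Step~1 gives $J(N)\subseteq\ell_z$.
Thus $N\subseteq Z$.
\end{proof}

\begin{lemma}\label{lem:rule}
There is a pair $(r,g)$ with $rg=h$ for which the rule satisfies~\eqref{eq:rule}.
The function $\varphi$ of this pair is strictly monotone.
\end{lemma}
\begin{proof}
Define $g(x)=\alpha(x,1)/\alpha(1,x)$ and $r=h/g$.
Fix $x$ and a graph $G_{x,1}$, with edge weight $\varepsilon>0$ and gains $e_1,e_2$.

Add $j\ge0$ isolated nodes with arbitrary weights $t_1,\dots,t_j$, and combine them one by one into the first node.
Its centrality passes through the values $x_0=x$ and $x_i=x_{i-1}\oplus t_i$.
Let $A=\prod_{i=1}^j\alpha(x_{i-1},t_i)$.
The edge now has weight $A\varepsilon$, and by~\eqref{eq:h} the first node has gain $e_1A^2h(x_j)/h(x)$.

Now combine the two remaining nodes, and write $\alpha_1=\alpha(x_j,1)$, $\alpha_2=\alpha(1,x_j)$ and $z=x_j\oplus1$.
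We obtain one node of centrality $z$, with loop weight $2A\alpha_1\alpha_2\varepsilon$ and gain
\[
h(z)\Bigl(\frac{e_1}{h(x)}A^2\alpha_1^2+\frac{e_2}{h(1)}\alpha_2^2\Bigr).
\]
By Lemma~\ref{lem:one}, the gain is $h(z)$ times the loop weight.
Therefore $\tau=A\alpha_1/\alpha_2=A\,g(x_j)$ satisfies
\[
\frac{e_1}{h(x)}\,\tau^2-2\varepsilon\tau+\frac{e_2}{h(1)}=0.
\]
So for fixed $x$, the number $\tau$ takes at most two values over all choices of $j$ and $t_1,\dots,t_j$.

For $j=1$, it follows that the continuous function $t\mapsto\alpha(x,t)g(x\oplus t)$ is constant.
Call its value $g_1(x)$.
As $\oplus$ is commutative, $\alpha(x,t)/\alpha(t,x)=g_1(x)/g_1(t)$.
Taking $t=1$ gives $g_1=Cg$ with $C=g_1(1)>0$.
Hence $\alpha(x,t)=Cg(x)/g(x\oplus t)$ for all $x,t$, and so $\tau=C^jg(x)$ for every $j$.
Since $\tau$ takes at most two values, $C=1$.

This proves the formula for $\alpha$.
As $k=g^2/h$, Equation~\eqref{eq:h} gives the formula for $\kappa$.
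Multiplying~\eqref{eq:iso} by $k(x\oplus y)$ gives $\varphi(x\oplus y)=\varphi(x)+\varphi(y)$.

Suppose that $\varphi$ is not injective.
Then it has a local extremum at some point $x^*$.
For every $y$, the map $x\mapsto x\oplus y$ is a homeomorphism onto an open interval, so $\varphi$ also has a local extremum at $x^*\oplus y$, with value $\varphi(x^*)+\varphi(y)$.
A function has only countably many local extreme values, because each of them is its maximum or minimum on an interval with rational ends.
Thus $\varphi$ has a countable range and, being continuous, is constant.
This contradicts $\varphi(x\oplus x)=2\varphi(x)>0$.
\end{proof}

\begin{lemma}\label{lem:eq}
For every $G\in\cU^a$, the vector $F(G)$ solves Equation~\eqref{eq:fe} for the pair from Lemma~\ref{lem:rule}.
\end{lemma}
\begin{proof}
Let $\rho(G)$ be the vector of residuals at $x=F(G)$.
It vanishes on one-node graphs by Lemma~\ref{lem:one}.
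By Lemma~\ref{lem:add}, combining all nodes other than $v$ into one node does not change $\rho_v$.
So it suffices to treat graphs on $V=\{1,2\}$.
For these, combining the two nodes shows that $\rho_1+\rho_2=0$.
Such graphs form a connected set $\mathcal T\subset\R^5$, with coordinates $b(1),b(2),c(1,1),c(1,2),c(2,2)$, and $\rho_1$ is continuous on $\mathcal T$.

For $G,G'\in\mathcal T$, let $G*G'\in\mathcal T$ be obtained from their disjoint union by combining the two nodes named $1$ and then the two nodes named $2$.
Put $x=F(G)$ and $x'=F(G')$.
In $G*G'$, node $v$ has centrality $x_v\oplus x'_v$ and weight $\kappa(x_v,x'_v)b(v)+\kappa(x'_v,x_v)b'(v)$, and the edge weights are
\[
\alpha(x_u,x'_u)\,\alpha(x_v,x'_v)\,c(u,v)+\alpha(x'_u,x_u)\,\alpha(x'_v,x_v)\,c'(u,v).
\]
The operation $*$ is continuous by CO, and it adds impacts and residuals by Lemma~\ref{lem:add}.
Moreover, $G$ and $G*G'$ determine $G'$.
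Indeed, they determine $x$ and $x\oplus x'$, hence $x'$, and then the formulas above determine $b'$ and $c'$.

We now find an open subset of $\R^5$ on which $\rho_1=0$.
Consider graphs in $\mathcal T$ with no loops, edge weight $t$ and equal node weights.
By symmetry, their two nodes have equal centralities and equal residuals, so the residuals are zero.
For $t$ in a small interval $(0,\varepsilon)$, the intermediate value theorem gives a node weight in $[1/2,2]$ for which both centralities are $1$.
Call this graph $H_t$.
Since its residuals vanish, its node weight is $1-t\,h(1)$, so $H_t$ depends continuously on $t$.

Let $W$ be the set of graphs in $\mathcal T$ with $c(1,2)=0$ and two positive loops.
It is an open subset of $\R^4$, and $\rho=0$ on $W$ by LOC.
The map $(t,G')\mapsto H_t*G'$ is continuous on $(0,\varepsilon)\times W$.
It is injective, because the impact $X(1,2)=t\,g(1)^2$ of the result determines $t$, after which $G'$ is determined.
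By (T1), its image $U\subseteq\mathcal T$ is open in $\R^5$, and $\rho_1=0$ on $U$.

Finally, take any $G\in\mathcal T$.
By (T1) again, $G*U$ is a non-empty open set, and $\rho_1$ equals $\rho_1(G)$ on it.
So every non-empty level set of $\rho_1$ has interior points, and $\rho_1$ takes only countably many values.
Being continuous on a connected set, it is constant, and hence zero.
\end{proof}

\begin{lemma}\label{lem:unique}
For every $G\in\cU^a$, the vector $F(G)$ is the only solution of Equation~\eqref{eq:fe} for this pair.
Moreover, $F$ has only one combining rule.
\end{lemma}
\begin{proof}
Fix $V$ and put $B_v(c,x)=x_v-r(x_v)\sum_uc(u,v)g(x_u)$, so that~\eqref{eq:fe} reads $b=B(c,x)$.
Let $Y$ be the set of all $(c,x)$ such that $c$ is symmetric and non-negative with $a\lambda<1$, and both $x$ and $B(c,x)$ are positive.
Let
\[
S=\{(c,x)\in Y:\ F(V,B(c,x),c)=x\}.
\]
We must show that $S=Y$.
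By CO, $S$ is closed in $Y$.

Let $Y^\circ$ be the part of $Y$ in which all entries of $c$ are positive.
It is dense in $Y$.
It is also path-connected: given $(c,x)$ and $(c',x')$ in $Y^\circ$, we can scale $c$ and $c'$ down within $Y^\circ$, and once they are small enough the segment between the two points lies in $Y^\circ$.

By Lemma~\ref{lem:eq}, $S\cap Y^\circ$ is the image of the open set of graphs in $\cU^a$ with entrywise positive $c$ under the map $(c,b)\mapsto(c,F(V,b,c))$.
This map is continuous, and it is injective because $B$ recovers $b$.
By (T1), $S\cap Y^\circ$ is open.
It is also non-empty and closed in $Y^\circ$, so it equals $Y^\circ$.
By density, $S=Y$.

For the second claim, note that $r(x)g(y)$ is the gain of the first node of $G_{x,y}$ divided by the edge weight.
So $F$ determines this product.
The pair obtained from any other rule of $F$ is therefore $(r/t,tg)$ for some $t>0$.
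Since $\varphi$ is injective, Equation~\eqref{eq:rule} yields the same rule for both pairs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Sufficiency is Lemma~\ref{lem:suff}.
Conversely, let $F$ satisfy the axioms.
Lemmas~\ref{lem:one}--\ref{lem:unique} with $a=0$ show that $F(G)$ is always the only solution of~\eqref{eq:fe}, and that the only rule of $F$ satisfies~\eqref{eq:rule}.
We check that the pair is admissible.

Suppose that $x<y$ and $\psi(x)<\psi(y)$.
Then $h(x)<h(y)$.
The one-node graph with
\[
c=\frac{y-x}{h(y)-h(x)},\qquad b=\frac{xy\,(\psi(y)-\psi(x))}{h(y)-h(x)}
\]
has both $x$ and $y$ as solutions, a contradiction.
So $\psi$ is non-increasing.
The centrality $x$ in a one-node graph with loop weight $c$ satisfies $c\,\psi(x)<1$.
As $c$ is arbitrary, $\psi$ tends to $0$.

Suppose that $x<y$ and $\varphi(x)>\varphi(y)$.
Then $\Delta=r(y)g(x)-r(x)g(y)>0$.
Take two nodes without loops, joined by an edge of weight $(y-x)/\Delta$, and give each the weight $r(x)r(y)(\varphi(x)-\varphi(y))/\Delta$.
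Both $(x,y)$ and $(y,x)$ are solutions, again a contradiction.
Hence the strictly monotone function $\varphi$ is increasing.
It is unbounded because $\varphi(x\oplus x)=2\varphi(x)$.

Finally,~\eqref{eq:rule} implies
\begin{equation}\label{eq:ratios}
\frac{g(x)}{g(y)}=\frac{\alpha(x,y)}{\alpha(y,x)},\qquad \frac{k(x)}{k(y)}=\frac{\kappa(x,y)}{\kappa(y,x)}.
\end{equation}
So the rule determines $g$ and $r=g/k$ up to constant factors.
Conversely, such factors do not affect~\eqref{eq:rule}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:katz}]
Katz centrality with $\delta\in(0,a]$ equals $\sum_{t\ge0}(\delta c)^tb$ on $\cU^a$, so it satisfies CO, LOC, SB and LIN.
It is the unique solution of~\eqref{eq:fe} for $r=1$ and $g(x)=\delta x$, and for this pair~\eqref{eq:rule} is the rule $R_2$.
Under $R_2$ the rows of $T_\alpha$ are orthonormal, so combining does not increase $\lambda$ and stays within $\cU^a$.
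Thus NC($R_2$) follows from Lemma~\ref{lem:add}.
By Lemma~\ref{lem:unique} there is no other rule.

Conversely, let $F$ satisfy the axioms, and let $(r,g)$ and $B$ be as above.
By LIN and CO, for fixed $c$ we have $F(V,b,c)=N_cb$ for some matrix $N_c$.
This matrix is invertible, since $b=B(c,N_cb)$ for all positive $b$.
By Lemma~\ref{lem:unique}, $B(c,x)=N_c^{-1}x$ whenever $x$ and $B(c,x)$ are positive.

Apply this to two nodes without loops, joined by an edge of weight $\varepsilon$.
For any $M>1$ and small enough $\varepsilon$, the vector $B(c,\cdot)$ is positive on $[1/M,M]^2$.
So $x-\varepsilon r(x)g(y)$ is a linear function of $(x,y)$ on this square.
As $M$ is arbitrary, $r(x)g(y)=\gamma x+\delta y$ on $\R_{>0}^2$ for some constants $\gamma,\delta$.
The identity
\[
r(x)g(y)\cdot r(x')g(y')=r(x)g(y')\cdot r(x')g(y)
\]
becomes $\gamma\delta(x-x')(y-y')=0$, so $\gamma\delta=0$.
If $\delta=0$, then $g$ and $r(x)/x$ are constant, so $\varphi$ is constant, contrary to Lemma~\ref{lem:rule}.
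Hence $\gamma=0$ and $\delta>0$, and~\eqref{eq:fe} is the equation of Katz centrality.
It has a positive solution on every one-node graph with loop weight $c<1/a$, so $\delta\le a$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conn}}\label{app:conn}

Throughout this section $q=p-1$, and powers of vectors are taken coordinatewise.
The rule $R_p$ satisfies~\eqref{eq:rule} for $r=1$ and $g(x)=x^q$, so Lemma~\ref{lem:add} applies to it with $k(x)=x^q$ and $\varphi(x)=x^p$.
In terms of the impacts $X(u,v)=x_u^q\,c(u,v)\,x_v^q$, the first part of~\eqref{eq:pe} reads
\begin{equation}\label{eq:flow}
\mu x_v^p=\sum_uX(u,v).
\end{equation}

\begin{lemma}\label{lem:ep}
For $0<p\le2$, System~\eqref{eq:pe} has exactly one solution on every graph in $\cC$.
The measure $E^p$ satisfies CO, LIN, CY and NC($R_p$).
\end{lemma}
\begin{proof}
If $|q|<1$, the map $x\mapsto cx^q$ is a contraction with constant $|q|$ in the complete metric $\max_v|\log x_v-\log y_v|$ on $\R_{>0}^V$.
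So it has a unique fixed point $z$, which depends continuously on $c$.
A vector $x$ satisfies $\mu x=cx^q$ exactly when $\mu^{1/(1-q)}x=z$.
If $q=1$, let $z$ be the positive unit eigenvector of $c$, which is unique and continuous in $c$ by the Perron--Frobenius theorem.

In both cases the first part of~\eqref{eq:pe} holds precisely for the positive multiples of $z$.
The second part selects
\[
E^p(G)=\frac{\sum_vb(v)z_v^q}{\sum_vz_v^p}\;z .
\]
This formula gives CO and LIN.
It also gives CY, since $z$ is constant on a cycle with equal edge weights.
Combining keeps a graph in $\cC$.
By Lemma~\ref{lem:add}, it preserves~\eqref{eq:flow} and both sums in the second part of~\eqref{eq:pe}.
This gives NC($R_p$).
\end{proof}

\begin{lemma}\label{lem:power}
If a measure $F$ on $\cC$ satisfies CO, LIN, CY and NC($R$) for a balanced rule $R$, then $R=R_p$ for some $p\ne0$.
\end{lemma}
\begin{proof}
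By LIN and CO, $F(V,tb,c)=tF(V,b,c)$ for all $t>0$.
Hence $F$ also satisfies NC($R^t$), where $R^t$ is the balanced rule with factor $\alpha(tx,ty)$ and new centrality $(tx\oplus ty)/t$.

An order of combining $n$ nodes into one is a binary tree $\pi$ with leaves labeled by $\mathbb Z_n$.
Suppose that all $n$ nodes have centrality $x$.
The resulting node then has some centrality $\sigma_\pi(x)$, and the edges and weight of node $i$ are multiplied in total by some factor $\alpha_i$.
These numbers depend only on the rule, $\pi$ and $x$.

\emph{Step 1: $\alpha_i=\sigma_\pi(x)/(nx)$ for every $i$.}
Choose $N\ge3$ coprime to $n$.
On $\mathbb Z_N\times\mathbb Z_n$, join each $(j,i)$ to $(j+1,i+1)$ by an edge of weight $1$.
This is a single cycle.
Give it any positive node weights $b$ with average $x$, so that all centralities are $x$ by CY.
For every $j$, combine the set $\{j\}\times\mathbb Z_n$ according to $\pi$.
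The result is a cycle on $\mathbb Z_N$ in which every edge has weight $\sum_i\alpha_i\alpha_{i+1}$.
By CY,
\[
\sigma_\pi(x)=\frac1N\sum_{j,i}\alpha_i\,b(j,i).
\]
This holds for every positive $b$ with average $x$.
So all $\alpha_i$ are equal, and $\sigma_\pi(x)=n\alpha_ix$.

\emph{Step 2: $\sigma_\pi(x)=\sigma_nx$, where $\sigma_n$ depends only on $n$.}
Let $\pi'$ be any tree with $n$ leaves and let $t>0$.
Take the cycle on $\mathbb Z_{4n}$ with edge weights $1$ and node weights $x$.
Combine each residue class modulo $4$ into one node, using $R$ and $\pi$ for the even classes and $R^t$ and $\pi'$ for the odd ones.
Step~1 applies to both rules, so we obtain a cycle with four equal edges.
By CY its nodes have equal centralities, that is, $\sigma_\pi(x)=\sigma_{\pi'}(tx)/t$.
Now take $t=1/x$.

\emph{Step 3: the rule.}
Substituting a tree with $m$ leaves for each leaf of a tree with $n$ leaves gives $\sigma_{mn}=\sigma_m\sigma_n$.
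Joining the two trees at a new root gives, with Step~1,
\begin{equation}\label{eq:mn}
(\sigma_mx)\oplus(\sigma_nx)=\sigma_{m+n}x,\qquad
\alpha(\sigma_mx,\sigma_nx)\,\frac{\sigma_m}{m}=\frac{\sigma_{m+n}}{m+n}.
\end{equation}
We have $\sigma_1=1$ and $\sigma_{n+1}=\sigma_n\oplus1$.
As $\oplus$ is strictly increasing, the sequence $(\sigma_n)$ is either constant or strictly monotone.
It is not constant, since then $\alpha(1,1)=m/(m+n)$ for all $m,n$.

If $2^j\le n^l<2^{j+1}$, then $\sigma_n^l$ lies between $\sigma_2^j$ and $\sigma_2^{j+1}$.
Letting $l\to\infty$ gives $\sigma_n=n^{1/p}$, where $1/p=\log_2\sigma_2\ne0$.
By~\eqref{eq:mn}, $R$ agrees with $R_p$ at all points $(m^{1/p}x,n^{1/p}x)$.
These points are dense in $\R_{>0}^2$, so $R=R_p$.
\end{proof}

\begin{lemma}\label{lem:euler}
Let $p\ne0$.
If a measure $F$ on $\cC$ satisfies CO, CY and NC($R_p$), then $0<p\le2$ and $F=E^p$.
\end{lemma}
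\begin{proof}
We show that $F(G)=x$ for every solution $x$ of~\eqref{eq:pe} on a graph $G\in\cC$.

Assume first that all impacts are rational.
Write $X=\gamma m$, where $\gamma>0$ and $m$ is a matrix of even integers whose entries sum to at least $6$.
Form a multigraph with $m(u,v)$ edges between distinct nodes $u,v$ and with $m(v,v)/2$ loops at $v$.
It is connected, and node $v$ has even degree $2n_v=\sum_um(u,v)$.
So it has an Euler cycle, which has length $N=\sum_vn_v\ge3$ and visits each $v$ exactly $n_v$ times.
Let $\xi=(2\gamma/\mu)^{1/p}$.
By~\eqref{eq:flow}, $x_v^p=n_v\xi^p$.

Let $G^*$ be the cycle with one node for each visit of the Euler cycle.
Give each edge the weight $\gamma/\xi^{2q}$, and each of the $n_v$ copies of $v$ the weight $b(v)x_v^q/(n_v\xi^q)$.
By the second part of~\eqref{eq:pe}, the average node weight is
\[
\frac{\sum_vb(v)x_v^q}{N\xi^q}=\frac{\sum_vx_v^p}{N\xi^q}=\xi .
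\]
By CY, all centralities in $G^*$ are $\xi$, so every edge has impact $\gamma$.

Now combine the copies of each node $v$.
By NC($R_p$), the resulting node has centrality $n_v^{1/p}\xi=x_v$.
By Lemma~\ref{lem:add}, its weight is $b(v)$, and the impacts are $\gamma m=X$.
Impacts and centralities determine edge weights, so the resulting graph is $G$.
Hence $F(G)=x$.

In general, approximate $X$ by symmetric rational matrices $X'$ that are non-negative and have the same zero entries.
Define $x'$ from $X'$ by~\eqref{eq:flow}, with the same $\mu$, and put $c'(u,v)=X'(u,v)/(x'_ux'_v)^q$.
Let $b'$ be the multiple of $b$ for which $x'$ satisfies the second part of~\eqref{eq:pe}.
Then $F(V,b',c')=x'$ by the rational case.
As $X'\to X$ we have $(b',c',x')\to(b,c,x)$, so $F(G)=x$ by CO.

It remains to exclude $|q|>1$.
Put $s=2^q$, so that $s>2$ or $s<1/2$.
Take a graph on two nodes with
\[
c(1,1)=c(2,2)=\frac{1-2s}{1-s^2}>0,\qquad c(1,2)=\frac{2-s}{1-s^2}>0 .
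\]
The vector $(1,2)$ satisfies the first part of~\eqref{eq:pe} with $\mu=1$, and $(1,1)$ satisfies it with $\mu=c(1,1)+c(1,2)$.
Each has a positive multiple that also satisfies the second part.
Both multiples would equal $F(G)$, which is impossible.
Therefore $0<p\le2$, and $F=E^p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conn}]
The equivalence follows from Lemmas~\ref{lem:ep}--\ref{lem:euler}.
By the same lemmas, any balanced rule of $E^p$ is a power rule $R_{p'}$ with $E^{p'}=E^p$.
On a path with two equal edges, $E^p$ makes the middle node $2^{1/p}$ times as central as an end.
Hence $p'=p$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:table} and Proposition~\ref{prop:neg}}\label{app:rest}

\begin{proof}[Proof of Theorem~\ref{thm:table}]
Parts \emph{a} and \emph{c} are Lemmas~\ref{lem:ep} and~\ref{lem:euler} for $p=2$ and $p=1$.

In parts \emph{b} and \emph{d}, Katz centrality satisfies the axioms by Theorem~\ref{thm:katz}, and Degree centrality by Lemma~\ref{lem:suff} with $r=1$ and $g=\delta$.
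Conversely, let $F$ satisfy NC($R_p$), CO, LOC and SB, and take the pair from Lemma~\ref{lem:rule}.
By~\eqref{eq:ratios}, both $g$ and $k$ are multiples of $x^{p-1}$, so $r$ is constant.
By Lemma~\ref{lem:eq}, $F(G)$ solves $x=b+\delta cx^{p-1}$ for a fixed $\delta>0$.
For $p=1$ this is Degree centrality.
For $p=2$ it is Katz centrality, and $\delta\le a$ as in the proof of Theorem~\ref{thm:katz}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:neg}]
For part \emph{a}, take the path on nodes $1,\dots,6$ with equal edge weights, small enough that it belongs to $\cU^a$.
PageRank is an invertible linear function of $b$, so we can choose $b$ such that the PageRank vector $x$ has $x_1\ne x_6$.
Combine nodes $1$ and $6$, scaling their edges by any factors $\alpha_1,\alpha_6>0$.
Let $y$ be the PageRank of the new node, and suppose that $x_2,\dots,x_5$ are unchanged.

In the equation of node $3$, the only change is that $\delta x_2/2$ becomes $\delta x_2/(1+\alpha_1)$.
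Hence $\alpha_1=1$, and in the same way node $4$ gives $\alpha_6=1$.
In the equation of node $2$, the only change is then that $\delta x_1$ becomes $\delta y/2$.
Hence $y=2x_1$, and in the same way node $5$ gives $y=2x_6$.
This contradicts $x_1\neq x_6$.

For part \emph{b}, Lemma~\ref{lem:rule} and~\eqref{eq:ratios} show that $g$ is a multiple of $x$ and $k$ is constant.
So $h(x)=g(x)^2/k(x)=\delta x^2$ for some $\delta>0$.
By Lemma~\ref{lem:one}, the equation $x=b+\delta cx^2$ has a solution for every one-node graph in $\cU^a$.
This fails for any fixed $c>0$ once $b>1/(4\delta c)$.
\end{proof}

\end{document}
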